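# Language Learning from Texts: The Memory Cost of Justified Mind Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kinber and Stephan showed that a learner with limited long term memory can be made set driven and conservative. Their new learner stores all of its data. We ask how much it actually has to store, and find that the answer depends on which mind changes are forbidden.

Let the original learner use $f$ bits on data of total size $n$ and word length $\ell$. The number of mind changes on finite data can be bounded with $O(f\ell^2)$ bits. Allowing mind changes only on new words costs about $\sqrt{fn}$ bits when words are short, and this is optimal up to logarithmic factors. The same square root law holds for conservative learning of finite languages. In general, a conservative learner may have to store every word, even if $f$ grows arbitrarily slowly. We also show that bounding the mind changes of a $c$-state learner takes $2^c$ states, up to a factor $O(c)$.

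## 1 Introduction

A learner which identifies languages in the limit [6] may revise its guess for no visible reason. A learner which forgets is especially prone to this, since it cannot tell whether the current word is new. How much memory does it take to suppress such mind changes?

We use the long term memory model of Freivalds, Kinber and Smith [4], as adapted to texts by Kinber and Stephan [9]. The latter give two ways to discipline a learner. Their Theorem 4.1 makes any memory-limited learner set driven and conservative in the sense of Angluin [1], at the price of linear memory. Their Theorem 5.2 turns a learner with $c$ states into one with $c^2 3^c$ states and at most $2c-2$ mind changes; they remark that the number of states might not be optimal. So the first construction stores all the data, and the second stores something about every state. Our question is what such transformations must cost, relative to the memory of the given learner.

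Later work gives partial answers. Kötzing and Seidel [11, Lemma 4.1] prevent a learner from returning to old states by storing one word for each state visited. This overhead is again exponential. Case and Kötzing [2] found a class which is learnable with three states, but has no non-U-shaped learner, and hence no conservative one, with finitely many states. This leaves the whole range between constant and linear memory open. Recent work on bounded memory [3, 10] is mainly about language generation. We know of no earlier sublinear simulation with less than exponential overhead.

We consider three requirements. The first only bounds the number of mind changes on each finite set of data. We meet it with memory polynomial in the original memory and the word length. The second forbids mind changes on words which have occurred before. This seems to require a list of these words, but for short words about the geometric mean of the original memory and the size of the list is necessary and sufficient. The third is conservativeness. Here the square root law holds for finite languages, while in general the linear bound of [9] is optimal.

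Both of our main simulations rest on one observation. If a learner has $f$ bits, then a sample of $O(f)$ words certifies, for a large part of the data, that it could have been read earlier without any effect.

## 2 The Learning Requirements

Words are binary strings, and a *symbol* is a word or the pause $\#$. A sequence *over* a set $D$ has its entries in $D\cup\{\#\}$. Its *range* is the set of words in it. A *text* for $L$ is an infinite sequence with range $L$. $W_e$ is the $e$-th r.e. set, and logarithms are binary.

**Definition 2.1** A *learner* is a partial recursive function which maps a state and a symbol to a new state and an output. States, the contents of the long term memory, are binary strings, and the initial state is empty. An output is a number, called a *guess*, or the sign "?". The *current guess* is the latest guess made. A *mind change* replaces it by a different one. The learner *learns* $L$ if it is defined on all sequences over $L$ and, on every text for $L$, its current guess is eventually a fixed index of $L$.

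**Definition 2.2** A finite set is *legal* for a class $\mathcal L$ if it is contained in a member of $\mathcal L$. A finite sequence is legal if its range is. For a finite set $D$ let
$$n(D)=\sum_{w\in D}(|w|+1),\qquad \ell(D)=\max_{w\in D}(|w|+1),$$
and let $f_M(D)$ be the supremum of the lengths of the states which $M$ reaches on sequences over $D$. We call $M$ a *memory-limited learner of* $\mathcal L$ if it learns every member of $\mathcal L$ and $f_M(D)$ is finite for all legal $D$.

There are finitely many sets of each size, so this amounts to a memory bound in terms of $n$, as in [9]. When $M$ and $D$ are understood we write $f,\ell,n$ for $f_M(D),\ell(D),n(D)$. In asymptotic bounds all parameters are read as at least 2.

**Definition 2.3** A learner of $\mathcal L$ is

- *settling* if for each legal $D$ the number of its mind changes on sequences over $D$ is bounded;
- *novelty driven* if, after a legal $\sigma$, it makes no mind change on a symbol from $range(\sigma)\cup\{\#\}$;
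- *conservative* if, whenever it guesses $e$ at $\sigma$ and $e'$ at a legal extension $\sigma'$ with $range(\sigma')\subseteq W_e$, we have $e=e'$.

Set driven learners are novelty driven, and novelty driven learners are settling. The learner of [9, Theorem 4.1] meets all three requirements with $O(n)$ bits.

To *pause until repetition* means to read $\#$ until the learner enters a state which it has already held since the start of these pauses.

**Lemma 2.4** *Let a memory-limited learner of $\mathcal L$ read a finite sequence with range $L\in\mathcal L$ and then pause until repetition. Then its current guess is an index of $L$.*

**Proof:** Further pauses produce a text for $L$. On it the learner repeats forever the cycle it has just completed, and it has the same current guess at the end of each round. ∎

We may therefore assume that a given memory-limited learner is *prompt*: its current guess is correct after every nonempty finite sequence whose range is in $\mathcal L$. For this, let it pause internally until repetition after each symbol and output the last guess made in the step, if there is one. No additional memory is needed.

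**Conventions for lower bounds.** Let $N_1,N_2,\dots$ be an effective list of all learners. Each lower bound constructs a learner $M$ which does nothing on $\#$. The words used begin with 0 and carry a *tag* which includes an index $i$. For each tag an effective procedure runs $N_i$. As it goes, it may define transitions of $M$ and enumerate the sets whose indices $M$ guesses. These indices come from the s-m-n theorem, and their sets are empty until the procedure acts.

Words beginning with 1 are *markers*. On a marker $1z$, where $z$ codes a finite set $D$, the learner $M$ guesses $D\cup\{1z\}$ and enters a *dead* state, in which it stays silently. The class $\mathcal L$ consists of those languages learned by $M$ which are made of words with one common tag and at most one marker. Hence *a finite set $D$ of words with a common tag is legal whenever $M$ is defined on all sequences over $D$.* If $N_i$ is a memory-limited learner of $\mathcal L$, the procedure can compute its finite transition graph over any such $D$.

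## 3 Technical Summary

Let $M$ be a memory-limited learner of $\mathcal L$.

**Settling learners:**
$O(f\ell^2)$ bits suffice (Theorem 5.1). A bound independent of $\ell$ must be exponential in $f$. For $c$ states, the worst case lies between $2^{c-2}-1$ and $(c+1)2^{c-1}$ states (Theorem 5.3).

**Novelty driven learners:**
$O(\kappa+\sqrt{\kappa n})$ bits suffice, where $\kappa=f\ell\log n$ (Theorem 6.1). On the other hand, $\Omega(\sqrt{fn}/\log n)$ bits can be necessary with $\ell=O(\log n)$ (Theorem 6.3). Both bounds also hold for conservative learning of finite languages.

**Conservative learners:**
For long words, $n-O(1)$ bits can be necessary although $M$ has four states (Theorem 7.1). If infinite languages are allowed and the memory of $M$ may grow at all, a conservative learner may be unable to forget a single word (Theorem 7.2).

The three costs are easiest to compare when $M$ has memory $f=O(\ell)$, a restriction studied for automatic learners in [8], and the data satisfy $\ell=O(\log n)$. The worst case is then as follows.

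| Requirement | Bits of long term memory |
|---|---|
| settling | $O(\log^3 n)$ |
| novelty driven | $n^{1/2\pm o(1)}$ |
| conservative, finite languages | $n^{1/2\pm o(1)}$ |
| conservative | $\Theta(n)$ |

## 4 Samples That Cover the Data

This section develops the common part of the upper bounds. The use of terminal components is familiar from the analysis of streaming automata [12]. Lemma 4.2 is a leave-one-out argument in the manner of the sampling lemma of Gärtner and Welzl [5]. We begin with a standard estimate.

**Lemma 4.1** *If a random variable $\theta$ takes at most $2^h$ values and $\Pr[\theta=v]\le 2^{-u(v)}$ for each of them, then $\mathbf E\,u(\theta)\le h$.*

**Proof:** The expectation is at most the entropy of $\theta$. ∎

An *automaton* is a learner or a finite table of the same format. Let $d$ be a state and $T$ a finite set of symbols. Suppose that the part of the automaton reachable from $d$ by symbols in $T$ is finite and everywhere defined. This part has a *terminal component*, that is, a strongly connected component which no symbol in $T$ leaves. By a fixed effective rule choose

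- a state $q$ in a terminal component;
- a sequence $\alpha_d(T)\in T^*$ leading from $d$ to $q$;
- a sequence $\gamma_d(T)\in T^*$ which leads from $q$ back to $q$ and contains every symbol of $T$.

Let $type_d(T)$ consist of $q$ and one bit telling whether a guess is made along $\gamma_d(T)$. If there are $c$ states, there are at most $2c$ types.

A *record* is a triple $(d,Z,T)$ with $T\subseteq Z$. It *covers* a symbol $x$ if $x\in Z$, or if there is a set $T'$ with
$$x\in T'\subseteq Z\cup\{x\}\quad\text{and}\quad type_d(T')=type_d(T).$$
Enlarging $Z$ can only enlarge the set of covered symbols.

**Lemma 4.2** *Let $|Y|=j\ge1$, and let $type_d$ take at most $2^h$ values on the subsets of $Y$. Choose $x\in Y$ and then $T\subseteq Y-\{x\}$ uniformly. The probability that $(d,Y-\{x\},T)$ does not cover $x$ is at most $2h/j$.*

**Proof:** Let $U_v$ be the union of all subsets of $Y$ of type $v$. A uniformly random $T\subseteq Y$ has type $v$ with probability at most $2^{-|Y-U_v|}$. By Lemma 4.1 there are at most $h2^j$ pairs $(x,T)$ with $x\in Y-U_{type_d(T)}$. Every pair for which covering fails is among them. The experiment is uniform on $j2^{j-1}$ pairs. ∎

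Our learners run $M$ on a sequence of blocks, the *script*. They do not store the script, but they do store the state of $M$ at its end.

**Definition 4.3** $N$ *follows* $M$ if, on legal input, it treats each symbol $x$ in one of two ways.

(F) $N$ *feeds* a block which begins with $x$ and consists of symbols read so far. The block is appended to the script. $N$ outputs the last guess which $M$ makes in it, or "?" if there is none.

(I) The script is nonempty and $N$ *ignores* $x$: it keeps its state and outputs "?". If $x$ is a word not yet in the script, a sequence which contains $x$ and consists of symbols read so far is inserted into an earlier block. This sequence must return $M$ to the state it had at the place of insertion. It must not alter the last guess of the block, or the absence of a guess.

A record $(d,Z,T)$ is *installed* if all of $Z$ has been read and $\alpha_d(T)\gamma_d(T)$ has been fed, starting in state $d$, within one block. *Any symbol covered by an installed record may be ignored.* Indeed, if an insertion is needed, put $\gamma_d(T')$ directly before $\gamma_d(T)$. It returns to the same state. If it contains a guess, then so does $\gamma_d(T)$, which comes after it.

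**Lemma 4.4** *Let $N$ follow a prompt learner $M$ of $\mathcal L$. Suppose that, on each text for a language in $\mathcal L$, every block receives only finitely many insertions. Then $N$ learns $\mathcal L$.*

**Proof:** After each step the script has the same range as the input, and the current guess of $N$ is that of $M$ at the end of the script. Fix a text for $L\in\mathcal L$. If infinitely many blocks are fed, the scripts converge to a text for $L$. The current guesses of $N$ are those of $M$ at the ends of the blocks of this text, so they converge correctly. Otherwise the script is eventually a fixed nonempty finite sequence with range $L$, and promptness applies. ∎

Any two guesses of $N$ are made by $M$, in the same order, on a sequence over the data read so far. So $N$ inherits each of the monotonicity requirements of [9, Definition 2.3] which $M$ satisfies. The same holds for the passage to a prompt learner.

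## 5 Bounded Number of Mind Changes

The constructions in [9, 11] record which states have been visited. The first theorem shows that this exponential cost is avoidable unless the words are very long.

**Theorem 5.1** *For every memory-limited learner $M$ of $\mathcal L$ there is a settling learner $N$ of $\mathcal L$ with*
$$f_N(D)=O(f\ell^2)$$
*for all legal $D$. On sequences over $D$, the learner $N$ never returns to a state it has left and makes at most $2^{O(f+\ell\log f)}$ guesses.*

The plan is to collect a sample which covers a constant fraction of all symbols. Symbols which are of no use for the sample form a set of at most half the size and are treated recursively. This alternative resembles the one in Yannakakis' protocol for cliques and independent sets [14]. The difficulty is that the recursion keeps changing the state of $M$. The sample must therefore work from every state.

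**Lemma 5.2** *Let an everywhere defined finite automaton have at most $2^{h-1}$ states, where $h$ is an integer. Let $X$ be a nonempty set of its input symbols, and let $K=17h$. One can compute sets $G(X,Z)\subseteq X-Z$, for $Z\subseteq X$ with $|Z|<K$, such that:*

(a) $|X-Z-G(X,Z)|\le |X|/2$.

(b) *Let $Z$ be built from $\emptyset$ in $K$ steps, each of which adds to the current set $Z'$ an element of $G(X,Z')$. Then for every state $d$ there is $T\subseteq Z$ such that $(d,Z,T)$ covers at least $|X|/16$ symbols of $X$.*

**Proof:** Call $Z\subseteq X$ *$d$-poor* if each record $(d,Z,T)$ covers fewer than $|X|/16$ symbols of $X$. Subsets of $d$-poor sets are $d$-poor. Fix $d$, and let $p_j$ be the number of $d$-poor sets of size $j$.

Say that $Z$ *favours* $x$ if $(d,Z,T)$ covers $x$ for at least half of the sets $T\subseteq Z$. A $d$-poor set favours at most $|X|/8$ symbols of $X$. If $|Y|=j\ge 8h$, then Lemma 4.2 and Markov's inequality show that $Y-\{x\}$ favours $x$ for at least $j/2$ elements $x\in Y$. Counting these pairs $(Y,x)$ for $d$-poor $Y$ gives
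$$p_j\cdot j/2\le p_{j-1}\cdot|X|/8 .$$
Since $(8h)!\,p_{8h}\le|X|^{8h}$, it follows that $K!\,p_K\le |X|^K4^{-9h}$.

Let $w(Z)$ count the sequences of $K-|Z|$ distinct symbols of $X-Z$ which complete $Z$ to a set that is $d$-poor for some $d$. Then
$$w(\emptyset)\le 2^{h-1}|X|^K4^{-9h}=\tfrac12(|X|/2)^K,$$
and $w(Z)=\sum_{x\in X-Z}w(Z\cup\{x\})$ for $|Z|<K$. Put
$$G(X,Z)=\{x\in X-Z:\ w(Z\cup\{x\})\le 2w(Z)/|X|\}.$$
The sum formula gives (a). A set $Z$ as in (b) has $w(Z)\le1/2$. So $w(Z)=0$, and $Z$ is not $d$-poor for any $d$. ∎

**Proof of Theorem 5.1:** Let $M$ be prompt. Since $M$ is partial and has infinitely many input symbols, $N$ works in phases, each with a finite table. As in the census technique [13], the table is described by the number of its entries.

*The table.* A phase has parameters $(a,b,u)$, initially $(0,1,0)$. Let $X_1$ consist of $\#$ and the words of length less than $b$, so that $|X_1|=2^b$. Enumerate, in a fixed way depending only on $a$ and $b$, the transitions of $M$ which read a symbol of $X_1$ and join two states of length at most $a$. The table consists of the first $u$ of them. Complete it to an automaton $A$ by sending all missing transitions silently to an absorbing state $\bot$. Then $A$ has $2^{a+1}$ states and can be recomputed from $(a,b,u)$. Within the phase, records and Lemma 5.2 refer to $A$, with $h=a+2$.

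*The frames.* $N$ stores the parameters, the current state of $M$, and a list of frames. Frame $i$ contains a set $Z_i\subseteq X_i$ and determines $X_{i+1}$ as follows.

- An *open* frame has $|Z_i|<K$. Here $X_{i+1}=X_i-Z_i-G(X_i,Z_i)$.
- A *closed* frame is a record $(d,Z_i,T)$ with $|Z_i|=K$ which covers at least $|X_i|/16$ symbols of $X_i$. Here $X_{i+1}$ is the uncovered part of $X_i$.

The list ends when $X_{i+1}=\emptyset$. It has $O(b)$ frames, since $|X_{i+1}|\le\frac{15}{16}|X_i|$. The sets $X_i$ are not stored but recomputed. When a phase begins, all frames are open and empty.

*One step.* If the input $x$ is not in $X_1$, feed $x$. Otherwise find $i$ with $x\in X_i-X_{i+1}$. If frame $i$ is closed or $x\in Z_i$, ignore $x$. In the remaining case $x\in G(X_i,Z_i)$, and $N$ does the following.

1. Add $x$ to $Z_i$ and start a block with $x$.
2. If now $|Z_i|=K$, let $d$ be the state to which $x$ leads in $A$. Choose $T$ by Lemma 5.2(b), close the frame, and extend the block by $\alpha_d(T)\gamma_d(T)$.
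3. Replace the rest of the list by as many open empty frames as are needed, and feed the block.

Whenever the run of $M$ on a fed block uses a transition outside the table, a new phase begins. Raise $a$ and $b$ as little as possible to accommodate the states and symbols of this run. Then take the least $u$ whose table contains all its transitions. If $a$ and $b$ are unchanged, $u$ grows. So $(a,b,u)$ increases lexicographically.

*Correctness.* Only symbols already read are fed, so all runs of $M$ are defined. If a frame is closed and the phase continues, the run on its block avoided $\bot$. The closed walks at the state of its type then avoid $\bot$ too, so they are runs of $M$ with the same outputs. The insertions described in Section 4 are therefore valid, and $N$ follows $M$. Each record serves only the finitely many symbols of its phase. By Lemma 4.4, $N$ learns $\mathcal L$.

*Bounds.* On sequences over $D$ we have $a\le f$, $b\le\ell$ and $u\le2^{a+b+1}$. Each of the $O(\ell)$ frames takes $O(f\ell)$ bits, which gives the memory bound.

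Within a phase, each feed increases the vector $(|Z_1|,|Z_2|,\dots)$, padded with zeros, lexicographically. So no state is revisited, and a phase has at most $(K+1)^{O(b)}=2^{O(\ell\log f)}$ feeds. There are $2^{O(f+\ell)}$ phases, and $N$ guesses only when it feeds. ∎

Next we consider bounds which do not depend on the word length. Part (a) refines the construction of [9, Theorem 5.2]. Together the two parts show that the base 3 in that theorem can be replaced by 2, and by nothing smaller.

**Theorem 5.3**

(a) *A class learnable with $c$ states is learnable with $(c+1)2^{c-1}$ states and at most $2c-2$ mind changes.*

(b) *There are a learner $M$ and classes $\mathcal L_c$ of finite languages, $c\ge3$, such that $M$ learns $\mathcal L_c$ with $c$ states, while every memory-limited settling learner $N_i$ of $\mathcal L_c$ uses at least $2^{c-2}-1$ states. It does so already on legal sets with $\ell=O(c+\log i)$.*

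**Proof of (a):** The new learner simulates the given one on a text in which old symbols are repeated. It stores the set $P$ of states which it has adopted so far, the current state $d\in P$, and a flag, initially off. Every state in $P$ can reach $d$ by symbols already read. If the flag is on, there is also a closed walk at $d$, by such symbols, whose last guess is the current guess.

Let the input lead from $d$ to $q$ with output $o$.

- If $q\notin P$, add $q$ to $P$, move to $q$, output $o$ and turn the flag off.
- If $q\in P$ and the flag is off, move to $q$ and output $o$. If $o$ is a guess, turn the flag on. The required closed walk goes from $q$ to $d$ and back by the present transition.
- If $q\in P$ and the flag is on, do nothing. The simulated text continues from $q$ to $d$ and then around the closed walk, which restores the current guess.

The invariants persist, and the current guess is always that of the simulated learner. So the class is learned. The first case occurs at most $c-1$ times. The second yields at most one guess for each of the at most $c$ successive values of $P$. Thus there are at most $2c-1$ guesses. Since $P$ contains both $d$ and the initial state, there are at most $2(2^{c-1}+(c-1)2^{c-2})=(c+1)2^{c-1}$ states.

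**Proof of (b):** The class $\mathcal L_c$ uses the tags $(i,c)$. The states of $M$ are $0$ (initial), $1,\dots,c-2$ and the dead state. For each nonempty $S\subseteq\{1,\dots,c-2\}$ let $D_S$ consist of the words $\langle i,c,S,v,a\rangle$ with $v\in S$ and $a\in\{0,1,2\}$. In a state from $S\cup\{0\}$, such a word $x$ sends $M$ to $v$ with a guess $e_x$. Its transitions from the other numbered states are left undefined for now. Each $D_S$ is legal.

For each $S$ the procedure finds a sequence $\sigma_S$ with range $D_S$ which leads $N_i$ to a state $\mu_S$ in a terminal component of its graph over $D_S\cup\{\#\}$. If $N_i$ is settling, the transitions in this component carry at most one distinct guess.

Suppose that $\mu_S=\mu_{S'}$ and $v\in S-S'$. The procedure takes the first such $S,S',v$ and puts $x_a=\langle i,c,S,v,a\rangle$. It lets the words of $D_{S'}$ keep $M$ silently in state $v$. It lets $x_a$ send the states in $S'-S$ to $v$ with the guess $e_{x_a}$. Finally it sets $W_{e_{x_a}}=D_{S'}\cup\{x_a\}$.

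$M$ learns these three languages: after the first $x_a$ it stays in $v$, and its only guess is $e_{x_a}$. But on the three texts $\sigma_{S'}x_a\#^\infty$ the learner $N_i$ has at most two limits, namely its current guess after $\sigma_{S'}$ and the guess of the component of $\mu_S$. This is a contradiction, so the states $\mu_S$ are distinct. ∎

For the union of the classes $\mathcal L_c$, every settling learner thus needs at least $c-3$ bits on some set with $f\le\log c$ and $\ell=O(c)$. So the factor $\ell^2$ in Theorem 5.1 cannot be replaced by $\ell^{1-\varepsilon}$, even if any polynomial in $f$ is allowed.

## 6 Mind Changes on New Words Only

The learner of Theorem 5.1 discards frames, and afterwards it may react to a word it has read before. A novelty driven learner may not. We therefore keep all records, and make them rare by collecting words in a buffer.

**Theorem 6.1** *For every memory-limited learner $M$ of $\mathcal L$ there is a novelty driven learner $N$ of $\mathcal L$ with*
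$$f_N(D)=O(\kappa+\sqrt{\kappa n}),\qquad \kappa=f\ell\log n,$$
*for all legal $D$. Repeated symbols do not even change the state of $N$.*

**Proof:** Let $M$ be prompt. Records now refer to $M$ itself. Besides the state of $M$ and a bit telling whether anything has been read, $N$ stores a *buffer* $B$ of words and an *archive* of installed records. Each archived record has a length limit.

$N$ feeds the first symbol. Afterwards it ignores $x$ if $x=\#$, if $x\in B$, or if $x$ is covered by an archived record whose limit exceeds $|x|$. This test runs $M$ only on sequences over the data read so far, so it halts on legal input. Every word which is not ignored is fed and put into $B$.

If $n(B)$ is then at least the number of bits in the archive, $N$ *flushes* the buffer. To do so it repeats the following round, within the same block, until $B$ is empty.

> Let $d$ be the current state of $M$. Choose $T\subseteq Z\subseteq B$, with $|Z|$ minimal, such that $(d,Z,T)$ covers at least half of $B$. Feed $\alpha_d(T)\gamma_d(T)$ and archive the record with limit $\ell(B)$. Remove the covered words from $B$.

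A word which has been read is either in the buffer or covered by an archived record within its limit. So it is ignored ever after, and $N$ is novelty driven. The limits ensure that each block receives finitely many insertions. By Lemma 4.4, $N$ learns $\mathcal L$.

Now consider a sequence over $D$ and put $h=f+2$. We claim that always $|Z|<4h$. If $|B|<4h$, this is clear. Otherwise choose $Y\subseteq B$ uniformly with $|Y|=4h$, choose $x$ and $T$ as in Lemma 4.2, and put $Z=Y-\{x\}$. Then $x$ is covered with probability at least $1/2$. Given $Z$ and $T$, the word $x$ is uniform in $B-Z$. So some such record covers half of $B-Z$, and it also covers $Z$. This proves the claim.

A record therefore takes $O(f\ell)$ bits. A flush has at most $1+\log n$ rounds, so it adds at most $E=O(\kappa)$ bits to the archive. Let $S_j$ be the size of the archive after $j$ flushes, with $S_0=0$. The flushed buffers are disjoint subsets of $D$, and the $j$-th has size at least $S_{j-1}$. Hence $\sum_{j\le J}S_{j-1}\le n$, and
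$$S_J^2\le\sum_{j\le J}(S_j-S_{j-1})(2S_{j-1}+E)\le 2En+ES_J .$$
Thus $S_J\le E+\sqrt{2En}$. Between steps, the buffer is empty or smaller than the archive. ∎

For finite languages we obtain conservativeness by removing from each guess the words to which the learner would react. This device comes from iterative learning; see [7] and its use in [11].

**Corollary 6.2** *If all languages in $\mathcal L$ are finite, the learner of Theorem 6.1 can also be made conservative, with the same memory bound.*

**Proof:** Let $N$ also store the state of $M$ and the symbol which produced its current guess. This guess is then a function $e(\mu)$ of the state $\mu$ of $N$. Let
$$W_{s(\mu)}=\{w\in W_{e(\mu)}:\ N\text{ in state }\mu\text{ halts on }w\text{ and ignores it}\}.$$
Once $N$ has a current guess, output $s(\mu)$ after every step. The state $\mu$ is left only on a word outside $W_{s(\mu)}$, so the new learner is conservative. When all of a finite $L\in\mathcal L$ has been read, $\mu$ is constant, $W_{e(\mu)}=L$, and every word of $L$ is ignored. Thus $W_{s(\mu)}=L$. ∎

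One might hope to compress the archive in turn, and so lower the exponent $1/2$. The next theorem rules this out.

**Theorem 6.3** *There is a class $\mathcal L$ of finite languages with a memory-limited learner $M$ such that the following holds. Let $N_i$ be a memory-limited learner of $\mathcal L$ which is novelty driven or conservative. Then for all $g,t\ge1$ there is a legal set $D$ with*
$$|D|=2gt^2,\quad \ell(D)=O(\log (igt)),\quad f_M(D)=O(g\log t),\quad f_{N_i}(D)\ge gt/4-1 .$$

**Proof:** Fix the tag $(i,g,t)$ and write $N=N_i$. The set $D$ is divided into $gt$ *cells* of $2t$ words each, one cell for each *stage* $1,\dots,t$ and each *column* $1,\dots,g$. An extra column 0 consists of one cell $\{b_0,b_1\}$ outside $D$. Stage by stage, the procedure declares one word of each cell of $D$ *special*. The other words are *ordinary*.

The idea is that $N$ processes a cell before its special word is chosen, and cannot later exclude having seen that word. So it must disregard the special words of most cells it has visited. But it must react to those of the cells it has not visited. Its state therefore carries about one bit per cell.

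*The learner $M$.* Let $x$ and $y$ lie in the same column, with $x$ in an earlier stage than $y$. If $x$ is ordinary, then $y$ *beats* $x$. If $x$ is special, then $x$ beats $y$. Words of one cell do not beat each other.

$M$ stores at most one *champion* per column, which takes $O(g\log t)$ bits. An input word becomes champion of its column if there is none or if it beats the present one. Whenever the list of champions changes, $M$ guesses an index reserved for the tag and the new list.

Order a column by taking first the ordinary words by increasing stage, and then the special words by decreasing stage. Every replacement moves upward in this order, so the list changes only finitely often. Moreover, $M$ is defined on column 0 and the stages up to $k$ as soon as the special words of the stages below $k$ are chosen. These words then form a legal set.

*Choice of the special words.* A *$k$-history* lists a subset of stage 1, then a subset of stage 2, and so on up to stage $k$, each in lexicographic order. Let $I_k(\mu)$ be the set of words which occur in some $k$-history leading $N$ to the state $\mu$. If a $k$-history leading to $\mu$ extends to a $t$-history leading to $\mu'$, then
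$$I_k(\mu)\subseteq I_t(\mu'),\tag{1}$$
since the same extension applies to every $k$-history leading to $\mu$.

In a *random history* each cell of $D$ is *visited* independently with probability $1/2$. A visited cell contributes a uniformly chosen set of $t$ ordinary words, and the other cells contribute nothing. Let $\mu_k$ be the state of $N$ after stage $k$. A visited cell of stage $k$ is *lost* if its special word is not in $I_k(\mu_k)$. Given the earlier choices, the procedure chooses the special words of stage $k$ so as to minimize the expected number of lost cells of that stage. This is a finite computation.

Put $H=f_N(D)+1$. We claim that the minimum is at most $H/t$. To see this, choose the special words of stage $k$ uniformly and independently. Condition on the earlier history and on the visited cells of stage $k$, and let $Y$ be the union of these cells. The set $T\subseteq Y$ which is presented now consists of an independent uniform half of each visited cell. Hence
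$$\Pr[\mu_k=\mu]\le\Pr[T\subseteq I_k(\mu)]\le2^{-|Y-I_k(\mu)|}.$$
Lemma 4.1 gives $\mathbf E\,|Y-I_k(\mu_k)|\le H$. Given $T$, each word of $Y-I_k(\mu_k)$ lies outside $T$ and is special with probability $1/t$. The claim follows.

So at most $H$ cells are lost altogether, in expectation. Let $R(\mu)$ be the set of cells whose special word is in $I_t(\mu)$. By (1),
$$\mathbf E\,|R(\mu_t)|\ge gt/2-H .$$
We show below that all cells in $R(\mu_t)$ are always visited. Then $\Pr[\mu_t=\mu]\le2^{-|R(\mu)|}$, and Lemma 4.1 gives $\mathbf E\,|R(\mu_t)|\le H$. Therefore $H\ge gt/4$, as required.

*The diagonalization.* Suppose that, for some outcome, $R(\mu_t)$ contains a cell which is not visited. Then there are a special word $s$ and two $t$-histories $\sigma,\sigma'$ leading to the same state $\mu$, such that $\sigma$ contains $s$, while $\sigma'$ contains no special word and no word of the cell of $s$. The procedure finds such $s,\sigma,\sigma'$ by a finite search.

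For $a\in\{0,1\}$ start $N$ in $\mu$, and let $\beta_a$ be $b_a$ followed by pauses until repetition. Call $a$ *unstable* if $N$ makes a guess on $\beta_a$ and, on the continuation $s\#^\infty$, makes a guess different from the last one made on $\beta_a$. This can be decided from the finite graph of $N$.

If some $a$ is unstable, let all indices reserved for the tag enumerate $L=range(\sigma)\cup\{b_a\}$, for the least such $a$. Then $M$ learns $L$. By Lemma 2.4 the current guess of $N$ after $\sigma\beta_a$ is correct. But $N$ abandons it on $s\#^\infty$, although $s$ occurs in $\sigma$. So $N$ is neither novelty driven nor conservative, a contradiction.

If no $a$ is unstable, put $L_a=range(\sigma')\cup\{b_a\}$. The index of a list containing $b_a$ enumerates $L_a\cup\{s\}$ if the list contains $s$, and $L_a$ otherwise. The word $s$ beats every word of $L_a$ in its column and is beaten by none of them. So $M$ learns all four languages $L_a$ and $L_a\cup\{s\}$.

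Since $N$ learns both $L_0$ and $L_1$, it makes a guess on $\beta_a$ for some $a$. By Lemma 2.4 the last such guess is an index of $L_a$. As $a$ is not unstable, $N$ keeps this guess on $\sigma'\beta_a s\#^\infty$. So it fails to learn $L_a\cup\{s\}$, again a contradiction. ∎

For fixed $N_i$ the sets of Theorem 6.3 satisfy $\ell=O(\log n)$ and $\sqrt{fn}=O(gt\log n)$. Thus $\Omega(\sqrt{fn}/\log n)$ bits are necessary on them, and $O(\sqrt{fn}\log n)$ bits suffice by Corollary 6.2. The proof treats each tag separately. Keeping only the tags with $g=1$ gives a class with $f=O(\ell)$ on all legal sets, and the lower bound $\Omega(\sqrt{n/\log n})$.

## 7 Conservative Learning in General

Corollary 6.2 saves memory when words are short and languages are finite. We show that neither condition can be dropped. In the first example, a conservative learner must keep a word verbatim.

**Theorem 7.1** *There is a class of finite languages, learnable with four states, such that every conservative learner $N$ of it has $f_N(D)\ge n(D)-O(1)$ for infinitely many legal $D$.*

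**Proof:** For the tag $i$ take two incomparable prefixes $u,v$ and a word $x$ extending neither. Below, $y$ denotes an extension of $u$, and $a$ an extension of $v$. The states of $M$ are *start*, *alarm*, *safe* and *dead*. In the first three it acts as follows.

- A word $y$ leaves the state unchanged. It produces the guess $e_y$ unless the state is alarm.
- The word $x$ leads from start to alarm with the guess $e_x$, and has no effect otherwise.
- A word $a$ leads to safe. It produces the guess $e_a$ if the state was alarm, and no guess otherwise.

All finite sets of these words are legal. The procedure searches for distinct $y_1,\dots,y_4$, each of which leads $N_i$ from its initial state to the same state $\mu$, together with distinct $a_1,a_2$ which lead from $\mu$ to a common state $\mu'$. If it succeeds, it sets
$$\begin{aligned}
W_{e_{y_j}}=W_{e_{a_j}}&=\{y_j,a_j,x\}&&(j=1,2),\\
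W_{e_{y_j}}&=\{y_j,a_1,a_2\}&&(j=3,4),\\
W_{e_x}&=\{y_1,x\}.
\end{aligned}$$
$M$ learns these five languages. In the first line, any alarm ends with the correct guess $e_{a_j}$, and if there is no alarm then $e_{y_j}$ is guessed. In the second line there is no alarm, and in the third the alarm is permanent.

Suppose that $N_i$ learns them too. From $\mu$ it makes no guess on $a_1a_2\#^\infty$, since otherwise it would have the same limit after $y_3$ and after $y_4$. From $\mu'$ it makes no guess on $x\#^\infty$, since otherwise it would have the same limit after $y_1a_1$ and after $y_2a_2$. So on the text $y_1a_1x\#^\infty$ it guesses only at $y_1$, and this guess is an index of $\{y_1,a_1,x\}$. On $y_1x\#^\infty$ it must abandon that guess, so it is not conservative.

For a conservative learner $N_i$ of the class the search therefore fails. Either at most three words $y$ lead to any one state, or there is a $y$ after which all words $a$ lead to different states. Count the extensions of $u$, respectively $v$, by $j$ bits. For every $j$ this gives a set of size $j+O(1)$ on which $N_i$ uses at least $j-3$ bits. ∎

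With infinite languages, a conservative learner can be forced to keep all the words from some point on, whether they are short or long.

**Theorem 7.2** *Let $r\ge1$ be recursive, nondecreasing and unbounded. There is a class $\mathcal L$ with a learner $M$ such that $f_M(D)\le r(\ell(D))$ for all nonempty legal $D$, and the following holds. For every memory-limited conservative learner $N$ of $\mathcal L$ there are a sequence $\sigma$ and a word $u$ such that, for all finite sequences $\tau$ over $u\{0,1\}^*$, the sequence $\sigma\tau$ is legal and the state of $N$ after it determines $range(\tau)$.*

**Proof:** For the tag $i$ and each stage $k\ge1$ there are three *triggers* $t_{k,0},t_{k,1},t_{k,2}$ and infinitely many *shields*, namely the extensions of a word $u_k$. These sets are pairwise disjoint, and all words $w$ of stage $k$ satisfy $r(|w|)\ge3k$. The procedure may declare one shield $s_k$ special.

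For each stage up to the largest one seen, $M$ uses three bits to store a status: *fresh*, *safe*, or *alarm $b$* with $b\in\{0,1,2\}$. Every stage is fresh at first. A fresh stage $k$ becomes safe on one of its shields, and takes the status alarm $b$ on $t_{k,b}$. An alarmed stage $k$ becomes safe on $s_k$. There are no other changes. To process a shield of an alarmed stage $k$, the learner waits until $s_k$ is chosen.

After each word, $M$ guesses $e_{k,b}$ if $k$ is the least alarmed stage and has the status alarm $b$. If no stage is alarmed, it guesses $e_*$. One bit codes the dead state, so the memory bound holds.

The procedure builds sequences $\sigma_k,\sigma'_k$ which lead $N_i$ to the same state $\mu_k$. They are empty for $k=1$. Let $W_{e_*}$ be the union $L$ of the ranges of all $\sigma_k$ which get defined. Stage $k$ has three steps.

1. Search for sequences $\tau,\tau'$ over the shields of stage $k$ which lead $N_i$ from $\mu_k$ to the same state and satisfy $range(\tau')\not\subseteq range(\tau)$. Choose $s_k\in range(\tau')-range(\tau)$.
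2. Compute all guesses which $N_i$ makes from $\mu_k$ on the three sequences $t_{k,b}\#^\infty$. If there is at most one distinct guess, set $W_{e_{k,b}}=range(\sigma'_k)\cup\{t_{k,b}\}$ for each $b$, and stop.
3. Otherwise set $W_{e_{k,b}}=L$ for each $b$, and put
$$\sigma_{k+1}=\sigma_k\,\tau\,t_{k,0}t_{k,1}t_{k,2},\qquad \sigma'_{k+1}=\sigma'_k\,\tau'\,t_{k,0}t_{k,1}t_{k,2}.$$

Let $N=N_i$ be a memory-limited conservative learner of $\mathcal L$. The sequences in step 1 contain no trigger of stage $k$, so $M$ is defined over their ranges without $s_k$. Thus all finite sequences on which the procedure runs $N$ are legal, and step 2 terminates whenever it is reached.

The procedure cannot stop in step 2. If it did, $M$ would learn the three languages defined there. Indeed, $\sigma'_k$ contains $s_1,\dots,s_{k-1}$, so the earlier stages end up safe, while stage $k$ ends up with the status alarm $b$. But $N$ has at most two limits on the three texts $\sigma'_kt_{k,b}\#^\infty$.

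Nor can the procedure complete all stages. In that case $L$ contains all triggers and no special shield. On a text for $L$ no alarm ever ends. So either there is no alarm, or the least alarmed stage is eventually constant. All guesses of $M$ are indices of $L$, so $L\in\mathcal L$. The sequences $\sigma_k$ converge to a text for $L$, and hence the current guess of $N$ after some $\sigma_k$ is correct. Since stage $k$ reached step 3, $N$ abandons this guess on some continuation $t_{k,b}\#^j$, which is a sequence over $L$. This contradicts conservativeness.

So the search in step 1 runs forever at some stage $k$. Take $\sigma=\sigma_k$ and $u=u_k$. ∎

The set $u\{0,1\}^{2j}$ has at least $2^{j2^j}$ subsets with $2^j$ elements, and $N$ distinguishes them all. So $N$ uses $\Omega(n)$ bits on infinitely many legal sets with $\ell=O(\log n)$. This is the last row of the table in Section 3.

## 8 Conclusion

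We compared three ways of restricting the mind changes of a memory-limited learner. First, their number on finite data can be bounded with memory polynomial in the original memory and the word length. Independently of the word length, the cost is essentially one bit per original state. Second, restricting mind changes to new words costs, for short words and up to logarithmic factors, the geometric mean of the original memory and the size of the data. Third, conservativeness has the same cost on finite languages, but in general it requires the linear memory which Kinber and Stephan provide.

Two points remain open. We have not determined whether the exponent of $\ell$ in Theorem 5.1 can be lowered from 2 to 1. Also, the learners $M$ in Theorems 5.3(b), 6.3 and 7.2 are partial, as the model of [9] allows. We do not know the corresponding costs when $M$ is required to be total.
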